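# No-Regret Reinforcement Learning with Adversarial Submodular Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

How should a drone plan its daily survey when the wind is unpredictable and the things worth observing keep moving? How should a recommender conduct a session when tastes drift and repeated content is worth little? We model such tasks as episodic reinforcement learning in which an adversary chooses, for each episode, a *monotone submodular* function of the trajectory. Transitions are stochastic and unknown, and the learner sees only the rewards it collects. For $n$ states and horizon $H$, we give a polynomial-time learner that comes within a factor $O(\log^2 H\log n)$ of the best history-dependent policy. The additive loss is polynomial in the problem size and polylogarithmic in the number of episodes. For coverage functions revealed after each episode, the factor improves to $O(\log^2 H)$. A factor of $\Omega(\log H/\log\log H)$ is necessary for general submodular rewards, even with unlimited computation.

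## 1 Introduction

Suppose a drone surveys a nature reserve once a day. Its controls determine its route only up to the effect of the wind, and the animals it is looking for move from day to day. A flight is worth the number of distinct animals seen. Three difficulties meet here: the dynamics are random and must be learned, the objective changes unpredictably, and the value of a location depends on where the drone has already been.

The theory of adversarial Markov decision processes (MDPs) handles the first two difficulties when rewards add up along the trajectory [6, 12]. *Submodular reinforcement learning* [17, 23] addresses the third, but its guarantees concern one fixed reward function. Even with that function and the dynamics known, the best published results for general MDPs give ratio $O(\log H)$ in time $n^{O(\log H)}$, and only a polynomial ratio in polynomial time [20]. For changing rewards, we know of no earlier efficient learner that improves on the factor $H$ lost by ignoring diminishing returns.

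We show that all three difficulties can be handled together with a polylogarithmic loss. The learner cuts each episode into *legs*, and remembers only where the current leg began and when it will end. It then maximizes an additive surrogate reward. The surrogate pays for a leg according to how different the learner's own typical past looks from the two endpoints.

We contribute (*i*) an additive surrogate that reduces the submodular problem to an ordinary adversarial MDP of polynomial size, (*ii*) an efficient learner with ratio $O(\log^2H\log n)$ and regret polylogarithmic in the number of episodes, on every window of episodes, and (*iii*) an unconditional lower bound showing that a nearly logarithmic ratio is unavoidable.

## 2 The submodular reinforcement learning problem

The state space $X=X_0\cup\dots\cup X_H$ is layered, with $X_0=\{x_0\}$ and $|X|=n$. We write $t(x)$ for the layer of $x$, and $Y=X\setminus\{x_0\}$. There are $A$ actions. Taking action $a$ at $x$ leads to a state of the next layer, drawn from $P(\cdot\mid x,a)$. A *policy* may randomize and may depend on the whole history of the current episode.

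**The Offline Problem.** A reward function is a monotone submodular $f:2^Y\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. That is, the gain $f(x\mid S)=f(S\cup\{x\})-f(S)$ is nonnegative and nonincreasing in $S$. We assume that $f\le1$ on sets with at most one state per layer. The value of a policy is
$$J_f(\pi)=\mathbb E\,f(\{x_1,\dots,x_H\}).$$
Rewards on state–action pairs fit this model after inserting an intermediate state for each pair.

**The Online Problem.** The learner knows $X$, $A$ and the number of episodes $T\ge2$, but not $P$. Before episode $k$, an adversary who has seen the earlier episodes chooses $f_k$. On arriving at $x_t$, the learner observes that state and the gain $f_k(x_t\mid\{x_1,\dots,x_{t-1}\})$. It learns nothing else about $f_k$. Let $Z_k\subseteq Y$ be the set of states it visits. Its *$\alpha$-regret* against a policy $\pi$, on a window $W$ of consecutive episodes, is
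$$\frac1\alpha\,\mathbb E\sum_{k\in W}J_{f_k}(\pi)-\mathbb E\sum_{k\in W}f_k(Z_k).$$

The next result, proved in Appendix A, limits how small $\alpha$ can be.

**Theorem 1.** *For every sufficiently large integer $D$ there is a deterministic MDP, with $A=12D$ and with $\log H$ and $\log n$ both $\Theta(D\log D)$, for which the following holds. For every learner and every $T\le 2^{D^2}/(DH)$, some fixed reward function makes the $(D/12)$-regret over the $T$ episodes, against the best policy, at least $3T/D$.*

Here $T$ can be superpolynomial in $n$. So a regret bound of the form $\mathrm{poly}(n,A)\,T^{1-\Omega(1)}$ requires $\alpha=\Omega(\log H/\log\log H)$.

**Special Cases.** Additive functions $f_k$ give adversarial MDPs with bandit feedback. Deterministic transitions give online informative path planning. If the learner can move to any state of the next layer at will, a trajectory is an assignment of items to $H$ positions, as in [8].

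## 3 An additive surrogate for submodular rewards

### 3.1 Crediting each state with its observed reward

The obvious surrogate credits each state with the average gain observed there. It can be misleading by a factor of order $H$.

Take a line of states $o_1,\dots,o_m$, where $o_t$ holds item $t$. For each $t$, a private road leads from the start to $o_t$ and also holds item $t$. At each $o_t$ the learner may continue along the line or leave it for good. The reward is the fraction of items collected.

A policy that takes a random road and then leaves at once earns $1/m$, and it always observes gain zero on the line. Under its credits every trajectory is worth $1/m$, so the policy appears optimal. Yet walking the whole line earns $1$.

The missing information is that this policy's typical past is different at $o_t$ and at $o_{t+1}$. Our surrogate rewards such differences, on every time scale.

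### 3.2 A surrogate with polylogarithmic loss

We work in a *model* $\hat P$, which is a transition kernel whose rows sum to at most one. With the missing probability, the run is *killed*. Let $\hat J_f(\pi)$ be the value of $\pi$ in the model, counting killed runs as zero. On a first reading one may take $\hat P=P$. Put
$$L=\lfloor\log_2H\rfloor+1,\qquad \lambda=\frac1{2n},\qquad \Lambda=2\ln(2n+1).$$
An interval $[i,j]\subseteq[0,H]$ is *dyadic* if $j-i$ is a power of two that divides $i$. There are $L$ possible lengths.

**Cells.** We run the MDP as a process on *cells*, which are of two kinds.

- At a *junction* $\langle u\rangle$, one chooses a dyadic interval $[t(u),j]$ and moves to the cell $\langle u,u,j\rangle$. This starts a leg.
- At a cell $\langle u,x,j\rangle$ with $t(x)<j$, one chooses an action $a$ and moves to $\langle u,x',j\rangle$ with probability $\hat P(x'\mid x,a)$. If $t(x)=j$, the leg is complete and the only choice is to move to $\langle x\rangle$. In that case we call the cell the *arc* $(u,x)$.

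The process starts at $\langle x_0\rangle$ and, unless killed, ends at a junction in layer $H$. It is acyclic.

A *strategy* for this process may depend on the history. A *cell policy* depends only on the current cell, so its run is a Markov chain. We discard the cells that no strategy reaches with positive probability, and sums below range over what remains. There are $N\le2Ln^2$ cells, each with at most $B=\max\{A,L\}$ choices. For a reward $c$ on arcs, $V(\sigma,c)$ denotes the expected total reward of strategy $\sigma$ in the model.

**The surrogate.** Fix a cell policy $\sigma$ that reaches every cell with positive probability. Let $d(x)$ and $d(u,v)$ be its probabilities of visiting the junction $\langle x\rangle$ and the arc $(u,v)$. Then
$$\sum_u d(u,v)=d(v)\quad(v\ne x_0),\qquad \sum_v d(u,v)\le d(u). \tag{3.1}$$

The *past of $x$* is the run of $\sigma$ up to and including $\langle x\rangle$, conditioned on visiting $\langle x\rangle$. Let $S_x\subseteq Y$ be the set of states it traverses. Let $S_x^-\subseteq S_x$ be the set traversed by the start of its last leg. For $y\in Y$ define
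$$r(y)=\mathbb E\big[f(S_y)-f(S_y^-)\big],\qquad h_y(x)=\Pr\big[\text{the past of $x$ visits }\langle y\rangle\big].$$
Thus $\sum_y d(y)r(y)$ is the expected reward that $\sigma$ collects in completed legs. We have $h_y(x_0)=0$ and $h_y(y)=1$. By the Markov property,
$$d(v)h_y(v)=\sum_u d(u,v)h_y(u)\qquad(v\in Y,\ v\ne y). \tag{3.2}$$
The surrogate reward of an arc is
$$c(u,v)=\sum_y r(y)\,\Delta_y(u,v),\qquad\text{where}\quad \Delta_y(u,v)=\Big(\sqrt{h_y(u)+\lambda}-\sqrt{h_y(v)+\lambda}\Big)^2 .$$

**The comparator.** Given a policy $\pi$, define a strategy $\pi^\sharp$ as follows. Draw $\ell$ uniformly from $\{0,\dots,L-1\}$. Use legs of length $2^\ell$ for as long as they fit, and legs of length one afterwards. Choose all actions as $\pi$ would. This strategy depends on neither $f$ nor $\sigma$, which will allow both to change from one episode to the next.

**Theorem 2.** *For every reward function $f$, every cell policy $\sigma$ as above, and every policy $\pi$,*
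$$V(\sigma,c)\le\Lambda\sum_y d(y)r(y)\qquad\text{and}\qquad V(\pi^\sharp,c)\ge\frac{\hat J_f(\pi)}{4L^2}.$$

The theorem rests on two lemmas. Lemma 3 limits the surrogate reward that $\sigma$ can earn. Lemma 4 shows that every valuable trajectory earns a large surrogate reward on some time scale.

**Lemma 3.** *For every $y$, we have $\sum_{(u,v)}d(u,v)\Delta_y(u,v)\le\Lambda\,d(y)$.*

*Proof.* Write $h=h_y$, and let $\Phi(p)=(p+\lambda)\ln(1+p/\lambda)-p$. This function is nonnegative on $[0,1]$, and $\Phi(0)=0$. Using $\ln z\ge2(1-z^{-1/2})$,
$$\Phi(p)-\Phi(q)-\Phi'(q)(p-q)=(p+\lambda)\ln\frac{p+\lambda}{q+\lambda}-p+q\ \ge\ \big(\sqrt{p+\lambda}-\sqrt{q+\lambda}\big)^2 .$$
Fix $v\in Y\setminus\{y\}$. Apply this inequality with $p=h(u)$ and $q=h(v)$, multiply by $d(u,v)$, and sum over $u$. The linear term vanishes by (3.1) and (3.2), leaving
$$\sum_u d(u,v)\Delta_y(u,v)\le\sum_u d(u,v)\Phi(h(u))-d(v)\Phi(h(v)).$$
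Now sum over $v\in Y\setminus\{y\}$. By (3.1) and $\Phi\ge0$, the result is at most
$$\sum_{u\in X}d(u)\Phi(h(u))-\sum_{v\in Y\setminus\{y\}}d(v)\Phi(h(v))=d(y)\Phi(1).$$
The arcs into $y$ contribute at most $d(y)$, because $\Delta_y\le1$. Finally, $\Phi(1)+1=(1+\lambda)\ln(2n+1)\le\Lambda$. □

**Lemma 4.** *Let $o_0,\dots,o_H$ be a trajectory that has positive probability in the model under some policy. Then*
$$f(\{o_1,\dots,o_H\})\le4L\sum_{[i,j]\ \mathrm{dyadic}}c(o_i,o_j).$$

*Proof.* Let $O_t=\{o_1,\dots,o_t\}$ and $O=O_H$. Put $w_t=f(o_t\mid O_{t-1})$, so that $\sum_tw_t=f(O)$. Define
$$\delta_t(S)=w_t-f(o_t\mid O_{t-1}\cup S).$$
The function $\delta_t$ is nondecreasing and takes values in $[0,w_t]$. It vanishes at $\emptyset$ and equals $w_t$ when $o_t\in S$. Also,
$$\sum_t\delta_t(S)=f(O)+f(S)-f(O\cup S).$$
Put $g_t(y)=\mathbb E[\delta_t(S_y)-\delta_t(S_y^-)]$. Since $f(O\cup S_y)\ge f(O\cup S_y^-)$, these facts give
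$$0\le g_t(y)\le w_t,\qquad \sum_tg_t(y)\le r(y). \tag{3.3}$$

The past of $o_t$ contains $o_t$, so $\delta_t(S_{o_t})=w_t$. Write $\delta_t(S_{o_t})$ as the sum of the increments of $\delta_t$ over the legs of that past. Given that the past of $o_t$ visits $\langle y\rangle$, its portion up to $\langle y\rangle$ is distributed as the past of $y$, by the Markov property. Taking expectations therefore gives
$$w_t=\sum_y h_y(o_t)\,g_t(y). \tag{3.4}$$

Let $\psi_y(x)=\sqrt{h_y(x)+\lambda}-\sqrt\lambda$. Then $h_y=\psi_y^2+2\sqrt\lambda\,\psi_y\le2\psi_y^2+\lambda$. By (3.3), we also have $\lambda\sum_yg_t(y)\le w_t/2$. Substituting in (3.4) and rearranging,
$$w_t\le4\sum_y\psi_y(o_t)^2g_t(y).$$
The binary expansion of $t$ splits $[0,t]$ into at most $L$ dyadic intervals, and $\psi_y(o_0)=0$. By Cauchy–Schwarz,
$$\psi_y(o_t)^2\le L\sum_{[i,j]\ \mathrm{dyadic}}\Delta_y(o_i,o_j).$$
The right side does not depend on $t$. Combine the last two displays, sum over $t$, and apply (3.3). □

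*Proof of Theorem 2.* For the first inequality, multiply Lemma 3 by $r(y)$ and sum over $y$.

For the second, note that the trajectory of $\pi^\sharp$ has the same law as that of $\pi$ and is independent of $\ell$. If the run survives and follows $o_0,\dots,o_H$, it visits the arc $(o_i,o_j)$ for every dyadic interval of length $2^\ell$. Since $c\ge0$, averaging over $\ell$ and applying Lemma 4 proves the claim. □

## 4 An algorithm for online learning of policies

We maximize the surrogate with a table of no-regret learners, one per cell. The only unknown quantities in $c$ are the numbers $r(y)$, and these can be estimated from the observed gains. We first describe the algorithm for a fixed model.

---

**Algorithm:** LEGLEARN

**Input:** a model $\hat P$

For each cell $s$, compute the largest probability $M(s)$ of reaching $s$ in the model, and a cell policy $\sigma_s$ attaining it. Let $\tau(\cdot\mid s)$ be uniform on the $B_s$ choices at $s$. Set $\eta=2/(N^3\Lambda)$.

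In each episode $k$:

1. Let $\tau_k$ be the current table $\tau$. Consider the mixture that follows $\tau_k$ with probability $1/2$, and otherwise follows $\sigma_s$ for a uniformly random cell $s$. Compute its probability $d(s,a)$ of visiting $s$ and choosing $a$ in the model. Define the cell policy $\sigma_k(a\mid s)\propto d(s,a)$.
2. Compute $d(y)$ and $\Delta_y$ for $\sigma_k$ in the model, using (3.2).
3. Run $\sigma_k$ in the real MDP. If a transition with $\hat P=0$ occurs, declare the run killed and finish the episode arbitrarily.
4. Let $R_k(y)$ be the total gain observed on the leg ending at $y$, or zero if the run completed no such leg. Set
$$\hat c_k=\sum_y \frac{R_k(y)}{d(y)}\,\Delta_y .$$
5. Let $Q_k(s,a)$ be the expected $\hat c_k$-reward collected after $s$, in the model, by choosing $a$ and then following $\tau_k$. Update
$$\tau(a\mid s)\leftarrow\frac{T}{T+1}\cdot\frac{\tau_k(a\mid s)\,e^{\eta M(s)Q_k(s,a)}}{\sum_{a'}\tau_k(a'\mid s)\,e^{\eta M(s)Q_k(s,a')}}+\frac1{(T+1)B_s}.$$

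---

By induction along the acyclic order, $\sigma_k$ has the same visit probabilities as the mixture in step 1. In particular it reaches each cell $s$ with probability at least $M(s)/(2N)$, so §3.2 applies to it. Every computation is a dynamic program of polynomial size.

**Unknown transitions.** Call a model *$\varepsilon$-accurate* if both of the following hold.

(a) Whenever $\hat P(x'\mid x,a)>0$, the ratio $\hat P(x'\mid x,a)/P(x'\mid x,a)$ lies in $[e^{-1/H},e^{1/H}]$.

(b) Under every policy, the real trajectory uses a transition with $\hat P=0$ with probability at most $\varepsilon$.

By (a), a partial run that has positive probability in the model has the same probability in the real MDP, up to a factor $e$.

**Lemma 5.** *Let $\iota=\ln(4n^2AT)$. For each $m\ge1$, an efficient procedure EXPLORE$(m)$ uses between $m$ and $nAm$ episodes and returns a model. With probability at least $1-1/T$, that model is $(270H^2n^2A\iota/m)$-accurate.*

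The full learner runs in epochs $\nu=0,1,\dots$, starting with the model $\hat P_0=0$. In epoch $\nu$ it starts fresh copies of LEGLEARN$(\hat P_\nu)$ and EXPLORE$(2^{\nu+1})$. An independent fair coin gives each episode to one of the two. The epoch ends when EXPLORE returns, and its output becomes $\hat P_{\nu+1}$.

**Theorem 6.** *The full learner uses $\mathrm{poly}(n,A)$ arithmetic operations per episode. Let $\alpha=24e^2L^2\Lambda=O(\log^2H\log n)$. Against every policy and on every window, its $\alpha$-regret is*
$$O\big((n^8L^4+H^2n^3A^2)\,\log T\,\log(nAT)\big).$$

The proof needs one more fact, which concerns the table of learners. It and Lemma 5 are proved in Appendix A.

**Lemma 7.** *Let $\kappa=\ln(eB(T+1))$. Suppose step 5 is run with nonnegative arc rewards $\hat c_k$ satisfying $V(\sigma_k,\hat c_k)\le\Lambda$. Then, over any consecutive episodes of LEGLEARN and for every strategy $\sigma^*$,*
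$$\sum_kV(\sigma^*,\hat c_k)\le3\sum_kV(\sigma_k,\hat c_k)+\tfrac12N^4\Lambda\kappa .$$

*Proof of Theorem 6.* Fix $\pi$ and $W$. Let $U_k=V(\pi^\sharp,\hat c_k)$ if episode $k$ is given to LEGLEARN, and $U_k=0$ otherwise. We bound $\sum_{k\in W}U_k$ from both sides.

Whether or not the model is accurate, Lemma 3 gives
$$V(\sigma_k,\hat c_k)\le\Lambda\sum_yR_k(y)\le\Lambda f_k(Z_k)\le\Lambda .$$
There are at most $E=1+\log_2T$ epochs. Applying Lemma 7 in each of them, we obtain for every outcome
$$\sum_{k\in W}U_k\le3\Lambda\sum_{k\in W}f_k(Z_k)+\tfrac12E(2Ln^2)^4\Lambda\kappa. \tag{4.1}$$

For the other direction, let $\varepsilon_\nu=270H^2n^2A\iota/2^\nu$. The model $\hat P_0$ is trivially $\varepsilon_0$-accurate. Condition on everything before episode $k$ and on $f_k$, and suppose the current model $\hat P_\nu$ is $\varepsilon_\nu$-accurate. Let $r$ and $c$ be the quantities of §3.2 for $\sigma_k$ and $f_k$.

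If $\sigma_k$ were run in the model, $R_k(y)$ would have mean $d(y)r(y)$. It is a nonnegative function of the run up to $\langle y\rangle$. By (a), its mean when $\sigma_k$ is run in the real MDP is therefore at least $d(y)r(y)/e$. Accounting for the coin,
$$\mathbb E\,U_k\ge \frac{V(\pi^\sharp,c)}{2e}.$$
By (b), (a) and Theorem 2, still under this conditioning,
$$J_{f_k}(\pi)\le\varepsilon_\nu+e\hat J_{f_k}(\pi)\le\varepsilon_\nu+4eL^2V(\pi^\sharp,c)\le\varepsilon_\nu+8e^2L^2\,\mathbb E\,U_k .$$

If the model is not accurate, we use $J_{f_k}(\pi)\le1$ and $U_k\ge0$. Each model is inaccurate with probability at most $1/T$ and serves for at most $T$ episodes, so this case costs at most $1$ per epoch in expectation. Epoch $\nu$ has expected length at most $4nA2^\nu$, so the terms $\varepsilon_\nu$ cost at most $1080H^2n^3A^2\iota$ per epoch. Hence
$$\mathbb E\sum_{k\in W}J_{f_k}(\pi)\le8e^2L^2\,\mathbb E\sum_{k\in W}U_k+E\,(1080H^2n^3A^2\iota+1).$$
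Substitute (4.1) and divide by $\alpha$. □

**Changing benchmarks.** The guarantee holds on every window. So against a benchmark that switches policies $K$ times, the $\alpha$-regret is at most $K+1$ times the bound in Theorem 6.

**Coverage rewards.** A weighted coverage function has the form $f(S)=\sum_gw_g\mathbf 1[S\cap C_g\ne\emptyset]$, with $w_g\ge0$ and $C_g\subseteq Y$. For such functions, full information removes the dependence of the ratio on $n$.

**Theorem 8.** *Suppose each $f_k$ is a weighted coverage function whose description is revealed after episode $k$. Then a polynomial-time learner attains the regret bound of Theorem 6 with $\alpha=12e^2L^2$.*

*Proof.* Let $h_g(x)=\Pr[S_x\cap C_g\ne\emptyset]$, which a dynamic program computes. In step 4 use
$$\hat c_k(u,v)=\sum_gw_g\big(h_g(u)-h_g(v)\big)^2,$$
and replace $\Lambda$ by $2$ in the step size and in Lemma 7.

We have $h_g(o_0)=0$, and $h_g(o_t)=1$ if $o_t\in C_g$. As in Lemma 4, Cauchy–Schwarz gives $f_k(O)\le L\sum_{[i,j]}\hat c_k(o_i,o_j)$. Hence $\hat J_{f_k}(\pi)\le L^2V(\pi^\sharp,\hat c_k)$.

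Let $\rho_g(v)$ be the probability that the past of $v$ first meets $C_g$ during its last leg. Then $\sum_ud(u,v)h_g(u)=d(v)\big(h_g(v)-\rho_g(v)\big)$. Expanding the square,
$$\sum_ud(u,v)\big(h_g(u)-h_g(v)\big)^2=\sum_ud(u,v)h_g(u)^2-d(v)h_g(v)^2+2d(v)\rho_g(v)h_g(v).$$
Sum over $v\in Y$. By (3.1), the first two terms on the right have total at most zero. Since $h_g\le1$ and $\sum_gw_g\rho_g(v)=r(v)$, we get
$$V(\sigma_k,\hat c_k)\le2\sum_vd(v)r(v).$$
This is always at most $2$. For an accurate model, it is also at most $2e$ times the real expected reward of $\sigma_k$.

Now repeat the proof of Theorem 6 with these bounds, applying Lemma 7 only in epochs with accurate models. The ratio is $2\cdot eL^2\cdot3\cdot2e=12e^2L^2$. □

## 5 Related Work

Wang *et al.* [23] studied planning with a submodular objective and obtained ratio $O(H)$. Prajapat *et al.* [17] formulated submodular reinforcement learning. They proved nearly logarithmic hardness under a complexity assumption, and gave constant ratios for special dynamics or bounded curvature; see also [5]. The closest result is that of Rohwedder and Zenklusen [20], who obtain ratio $O(\log H)$ in quasi-polynomial time, using policies that remember only a few earlier states. All of these works treat a fixed reward function.

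With deterministic transitions, the offline problem is a form of submodular orienteering. Chekuri and Pál [3] gave a logarithmic ratio in quasi-polynomial time by recursively halving the path. In polynomial time, a subpolynomial ratio [19] and then a logarithmic one [2] were obtained recently. On that special case, the ratio of [2] is better than ours. Chen *et al.* [4] study a different model, in which the reward at each step is submodular across agents.

Online submodular maximization has been studied for sets [21], assignments [8] and matroids [24]. In those problems the learner selects its set outright. Reducing approximate regret to linear regret through a surrogate is a familiar plan [1, 16]. Our contribution is the surrogate of §3.2 and its analysis. The general offline-to-online reduction of Kakade *et al.* [13] requires objectives that are linear in a fixed representation, and here such a representation would have exponential dimension.

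Several of our tools are standard. A no-regret learner at each decision point is used in [6] for MDPs and in [8, 21] for submodular objectives. Lemma 7 combines this device with the performance difference identity [14] and the fixed-share update [11]. Trading a constant factor for nearly constant regret is the "low approximate regret" property of [7]. Legs are options in the sense of [22]. The dyadic step in Lemma 4 is the classical Rademacher–Menshov argument, and Lemma 3 is an entropy bound on the increments of a martingale. Lemma 5 follows the multiplicatively accurate absorbing models of Qiao *et al.* [18]. Theorem 1 nests a hiding construction of the kind in [15], in the recursive manner of [9, 10].

## 6 Conclusions

We showed that adversarial submodular rewards can be learned efficiently in any unknown finite-horizon MDP, from the gains observed along the learner's own trajectories. The ratio is polylogarithmic, and a nearly logarithmic ratio is necessary. We have not determined the exponent: the best achievable ratio lies between $\Omega(\log H/\log\log H)$ and $O(\log^2H\log n)$. We also made no attempt to optimize the polynomial in the regret.

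## References

[1] Approximation regret for combinatorial bandits via feasible linearizations. arXiv:2612.26992, 2026.

[2] Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.

[3] C. Chekuri and M. Pál. A recursive greedy algorithm for walks in directed graphs. In *FOCS*, 2005.

[4] W. Chen, C. Qian, S. Xing, Y. Zhou, and V. Crawford. Multi-agent reinforcement learning with submodular reward. arXiv:2603.06810, 2026.

[5] R. De Santi, M. Prajapat, and A. Krause. Global reinforcement learning: Beyond linear and convex rewards via submodular semi-gradient methods. In *ICML*, 2024.

[6] E. Even-Dar, S. Kakade, and Y. Mansour. Online Markov decision processes. *Mathematics of Operations Research*, 34(3), 2009.

[7] D. Foster, Z. Li, T. Lykouris, K. Sridharan, and É. Tardos. Learning in games: Robustness of fast convergence. In *NIPS*, 2016.

[8] D. Golovin, A. Krause, and M. Streeter. Online learning of assignments that maximize submodular functions. arXiv preprint, 2009.

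[9] E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan, and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. In *SODA*, 2003.

[10] E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. In *STOC*, 2003.

[11] M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 32(2), 1998.

[12] C. Jin, T. Jin, H. Luo, S. Sra, and T. Yu. Learning adversarial Markov decision processes with bandit feedback and unknown transition. In *ICML*, 2020.

[13] S. Kakade, A. Kalai, and K. Ligett. Playing games with approximation algorithms. In *STOC*, 2007.

[14] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

[15] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[16] M. Pedramfar and V. Aggarwal. From linear to linearizable optimization. In *NeurIPS*, 2024.

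[17] M. Prajapat, M. Mutný, M. Zeilinger, and A. Krause. Submodular reinforcement learning. In *ICLR*, 2024.

[18] D. Qiao, M. Yin, M. Min, and Y.-X. Wang. Sample-efficient reinforcement learning with loglog(T) switching cost. In *ICML*, 2022.

[19] L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.

[20] L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.

[21] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NIPS*, 2008.

[22] R. Sutton, D. Precup, and S. Singh. Between MDPs and semi-MDPs. *Artificial Intelligence*, 112, 1999.

[23] R. Wang, H. Zhang, D. S. Chaplot, D. Garagić, and R. Salakhutdinov. Planning with submodular objective functions. arXiv:2010.11863, 2020.

[24] Z. Wan and Z. Zhang. Bandit submodular maximization under matroid constraints: Learning compressed exchange policy. arXiv:2608.24627, 2026.

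## Appendix A: Proofs

*Proof of Lemma 5.* Let $\theta=12H^2\iota$. EXPLORE processes the layers $0,\dots,H-1$ in order. For each state $x$ in the current layer and each action $a$, it computes a policy that maximizes the probability of reaching $x$ in the part of $\hat P$ already built. It plays this policy for $m$ episodes, taking $a$ whenever it reaches $x$. Suppose $C$ of these episodes reach $x$, and $C_{x'}$ of them continue to $x'$. It sets
$$\hat P(x'\mid x,a)=\begin{cases}C_{x'}/C&\text{if }C_{x'}\ge\theta,\\0&\text{otherwise.}\end{cases}$$

By Bernstein's inequality, a binomial variable $Z$ with mean $\mu$ satisfies, with probability at least $1-2e^{-\iota}$,
$$|Z-\mu|\le\sqrt{2\mu\iota}+\iota\le\gamma\mu+\Big(1+\frac1{2\gamma}\Big)\iota\qquad\text{for all }\gamma>0 .$$
Let $p=P(x'\mid x,a)$, and let $\rho$ be the real probability that the exploring policy reaches $x$. Given the earlier data, apply the inequality to $C_{x'}$ twice: once conditionally on $C$, with mean $Cp$, and once without that conditioning, with mean $m\rho p$. By a union bound, all these inequalities hold with probability at least $1-4n^2Ae^{-\iota}=1-1/T$. Assume that they do.

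Suppose $C_{x'}\ge\theta$. The first inequality, with $\gamma=1/(4H)$, gives
$$|C_{x'}-Cp|\le\gamma Cp+3H\iota\le\gamma\,(Cp+C_{x'}).$$
Hence $|\ln(C_{x'}/(Cp))|\le\ln\frac{1+\gamma}{1-\gamma}\le1/H$, which proves (a).

Suppose instead that $C_{x'}<\theta$. The second inequality, with $\gamma=1/2$, gives $m\rho p\le2\theta+4\iota\le3\theta$. By (a), any policy reaches $x$ through transitions with $\hat P>0$ with probability at most $e$ times the largest probability of reaching $x$ in the model. By (a) again, that largest probability is at most $e\rho$. So $(x,a,x')$ is the first transition with $\hat P=0$ with probability at most $e^2\rho p\le3e^2\theta/m$. Summing over at most $n^2A$ triples proves (b), because $36e^2<270$. □

*Proof of Lemma 7.* Write $\gamma_k=V(\sigma_k,\hat c_k)\le\Lambda$, and extend $\hat c_k$ by zero to cells that are not arcs. Since $\sigma_k$ visits each cell $s$ with probability at least $M(s)/(2N)$, every strategy has value at most
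$$\sum_sM(s)\hat c_k(s)\le2N\gamma_k .$$
One such strategy follows $\sigma_s$ and, if it reaches $s$, chooses $a$ and switches to $\tau_k$. Therefore $0\le M(s)Q_k(s,a)\le2N\gamma_k$.

Let $\bar Q_k(s)=\sum_a\tau_k(a\mid s)Q_k(s,a)$, with $\bar Q_k=0$ at terminal cells. Number the episodes of LEGLEARN consecutively. Hoeffding's lemma, applied to the denominator in step 5, gives
$$\ln\frac{\tau_{k+1}(a\mid s)}{\tau_k(a\mid s)}\ge\eta M(s)\big(Q_k(s,a)-\bar Q_k(s)\big)-\frac{\eta^2N^2\gamma_k^2}2-\frac1T .$$
Every entry of $\tau$ always lies between $1/(B(T+1))$ and $1$. Summing over consecutive episodes, and using $\gamma_k^2\le\Lambda\gamma_k$ and $\eta=2/(N^3\Lambda)$,
$$M(s)\sum_k\big(Q_k(s,a)-\bar Q_k(s)\big)\le\frac{N^3\Lambda\kappa}2+\frac1N\sum_k\gamma_k. \tag{A.1}$$

Let $d^*(s,a)$ be the probability that $\sigma^*$ visits $s$ and chooses $a$. By definition, $Q_k(s,a)$ is the expectation of $\hat c_k(s')+\bar Q_k(s')$ at the next cell $s'$, counted as zero if the run is killed. Telescoping along the run of $\sigma^*$ gives
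$$V(\sigma^*,\hat c_k)-V(\tau_k,\hat c_k)=\sum_{s,a}d^*(s,a)\big(Q_k(s,a)-\bar Q_k(s)\big).$$
Multiply (A.1) by $d^*(s,a)/M(s)$ and sum over $s$ and $a$. These weights total at most $N$, so
$$\sum_k\big(V(\sigma^*,\hat c_k)-V(\tau_k,\hat c_k)\big)\le\tfrac12N^4\Lambda\kappa+\sum_k\gamma_k .$$
Finally, $V(\tau_k,\hat c_k)\le2\gamma_k$ by step 1. □

*Proof of Theorem 1.* Let $b=2D^3$, $A=12D$ and $\beta=1/(2D)$.

*The MDP.* The graph $\Gamma_0$ is a single state. The graph $\Gamma_i$ has hub states $z_0,\dots,z_b$, with source $z_0$ and sink $z_b$. Between each two consecutive hubs lie $A$ parallel copies of $\Gamma_{i-1}$. The earlier hub has an edge to each copy's source, and each copy's sink has an edge to the later hub. The MDP is $\Gamma_D$. It has $b^D\le H<n\le(2bA)^D$, so $\log H$ and $\log n$ are $\Theta(D\log D)$.

*The reward.* In every group of $A$ parallel copies, declare one copy *good*, uniformly and independently. The value of a set $S$ in a copy of $\Gamma_0$ is $1$ if $S$ contains its state, and $0$ otherwise. In a copy of $\Gamma_i$, let $p$ and $q$ be the total values of its good and its other copies of $\Gamma_{i-1}$, each divided by $b$. Its value is
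$$\varphi(p,q)=1-e^{-q}\chi(p),\qquad \chi(p)=\begin{cases}e^{-p}&0\le p\le\beta,\\ e^{-\beta}(1+\beta-p)&\beta\le p\le1.\end{cases}$$
Let $f$ be the value in $\Gamma_D$.

The function $\chi$ is positive, decreasing, convex and continuously differentiable. So both partial derivatives of $\varphi$ are nonnegative and nonincreasing in both arguments. Adding a state to a larger set increases $(p,q)$ by less, and from a larger starting point. By induction, $f$ is monotone and submodular, with values in $[0,1]$ and $f(\emptyset)=0$.

Since $\varphi(p,0)\ge p-\beta$, the trajectory that always picks the good copy has value at least $1-D\beta=1/2$.

*What the learner sees.* Define $f^0$ in the same way, with $1-e^{-p-q}$ in place of $\varphi$. This function does not depend on which copies are good. Every full trajectory has $f^0$-value $a_D$, where $a_0=1$ and $a_i=1-e^{-a_{i-1}}$. From $1-e^{-a}\le2a/(2+a)$ we get $1/a_i\ge1/a_{i-1}+1/2$, and hence $a_D\le2/D$.

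Call a trajectory *lucky* if, in some copy of some $\Gamma_i$ with $i\ge1$, at least $\beta b=D^2$ of its $b$ choices are good. If a trajectory is not lucky, then $p\le\beta$ in every copy, so $f$ and $f^0$ agree on all of its prefixes. A fixed trajectory passes through at most $H$ such copies. It is therefore lucky with probability at most
$$H\binom b{D^2}A^{-D^2}\le H\Big(\frac{eb}{AD^2}\Big)^{D^2}\le H\,2^{-D^2}.$$

Run the learner against $f^0$. Its trajectories are independent of the good copies, so with probability at least $1-TH2^{-D^2}\ge1-1/D$ none of them is lucky. On that event its run against $f$, with the same internal randomness, is identical. Its expected total reward against $f$ is thus at most $3T/D$, and this bound holds for some fixed choice of the good copies. Its $(D/12)$-regret is then at least $6T/D-3T/D=3T/D$. □
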